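# Learning Matching Duals at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted dual variables speed up minimum-weight bipartite matching. Khodak, Balcan, Talwalkar and Vassilvitskii showed that the best fixed prediction in $[-C,C]^n$ can be learned with regret $O(Cn\sqrt T)$, or to accuracy $\varepsilon$ from $\tilde O(C^2n^2/\varepsilon^2)$ samples. We give a deterministic learner whose regret against every *sequence* of predictions with total error $L$ and $\ell_1$ path length $P$ is $\tilde O(\sqrt{PL}+P+1)$. Errors are measured to the nearest optimal dual, and $n$, $C$ and $T$ enter only through logarithms. For i.i.d. instances on which the best prediction has expected error $\mu$, the sample complexity becomes $\tilde O(Cn(\mu+\varepsilon)/\varepsilon^2)$. Both bounds are optimal up to logarithmic factors. The upper bounds extend to $b$-matching and $\mathrm L^\natural$-convex minimization.

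## 1 Introduction

An algorithm with predictions receives a hint $x$ along with instance $t$, and its cost is bounded in terms of an error $U_t(x)$. A standard example is minimum-weight perfect matching (MWPM) in a bipartite graph on $n$ vertices, where the hint is a dual vector used to start the Hungarian method [5]. Khodak et al. [9, Theorem 3.1] showed how to learn this hint. Taking $U_t$ to be the $\ell_1$ distance to an optimal dual, they proved that online gradient descent (OGD) has regret $Cn\sqrt{2T}$ against the best fixed vector in $[-C,C]^n$. They deduced that $O((Cn/\varepsilon)^2\log\frac1\delta)$ samples suffice to come within $\varepsilon$ of its expected error.

These bounds are loosest when predictions are most useful, since they do not improve when the best hint has small error. They also compare only with a fixed hint, although workloads drift. Finally, the error depends on which of the many optimal duals is chosen [14].

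We remove all three restrictions. Let $U_t(x)$ be the $\ell_1$ distance from $x$ to the *set* of optimal duals. Our learner satisfies
$$\sum_{t=1}^T\big(U_t(x_t)-U_t(u_t)\big)\le 1+\tilde O\big(\sqrt{PL}+P\big)$$
simultaneously for all $u_1,\dots,u_T\in[-C,C]^n$. Here $L$ is the total error of the sequence and $P$ is its $\ell_1$ path length, starting from the origin. We follow the two-step scheme of [9], with a new ingredient in each step:

1. We write a subgradient of $U_t$ as a flow of bounded degree whose arcs are constraints of the optimal set.
2. We diffuse point masses along these flows and bet on the resulting vectors. An entropy bound makes each bet cheap. Up to a known offset, every accurate and slowly moving sequence is a combination of these vectors with small coefficients.

**Table 1:** Guarantees for learning duals, omitting constants and logarithms. A fixed benchmark has $P\le Cn$. The fourth row is what the analysis of [15] yields when applied to our loss.

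| Work | Error measure | Benchmark | Regret | Samples |
|---|---|---|---|---|
| Khodak et al. [9] | $\ell_1$, one optimum | fixed | $Cn\sqrt T$ | $C^2n^2/\varepsilon^2$ |
| Sakaue and Oki [14] | $\ell_\infty^\pm$, optimal set | fixed | $C\sqrt{nT}$ | $C^2n/\varepsilon^2$ |
| Srinivas and Blum [18] | any metric, one optimum | moving | $L+P$ | – |
| Generic small-loss [15] | $\ell_1$, optimal set | fixed | $\sqrt{Cn^2L}+Cn^2$ | $Cn^2(\mu+\varepsilon)/\varepsilon^2$ |
| **This paper** | $\ell_1$ or $\ell_\infty^\pm$, either target | moving | $\sqrt{PL}+P$ | $Cn(\mu+\varepsilon)/\varepsilon^2$ |

Our contributions are as follows.

1. **Regret:** The bound above recovers $\tilde O(Cn\sqrt T)$ in the worst case and falls to $\tilde O(Cn)$ when some fixed hint is always optimal. The learner's total error is at most $(1+\gamma)L+\tilde O(P/\gamma)+1$ for every $\gamma\in(0,1]$ at once.
2. **Sample complexity:** The dependence on $Cn$ drops from quadratic to linear. Coming within a factor two of the best error takes $\tilde O(Cn/\mu)$ samples, the square root of the bound in [9].
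3. **Other problems:** The same learner handles $b$-matching and $\mathrm L^\natural$-convex minimization.
4. **Lower bounds:** Both rates are tight for matching in $\ell_1$, up to logarithms. For distances to general convex sets the regret can be $\sqrt n$ times larger, so no generic method gives our bound.

## 2 Related work

Dinitz et al. [5] introduced learned duals for matching, and Chen et al. [2] improved the dependence of the running time on the error. Sakaue and Oki [13] replaced the $\ell_1$ error by an $\ell_\infty$ error using discrete convex analysis. In [14] they identified the problem of multiple optima and learned predictions close to the optimal set, with regret that is tight in the worst case. That paper is the closest to ours.

Srinivas and Blum [18] study moving benchmarks when each instance has a single solution. They observe that reusing the previous solution has total error at most $2L+P$. This fails for sets, as we show in Section 3.

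Small-loss bounds for general convex losses have been developed in online inverse optimization [15, 12]. In our geometry, the $O(\sqrt n)$ cutting-plane bound of Gupta et al. [6] gives regret $O(Cn^{3/2})$ against a fixed prediction of zero error. Convex body chasing [17] handles moving benchmarks with competitive ratio $n$, which is the right order for general convex bodies in every norm [3]. We avoid these polynomial factors by using the structure of optimal duals.

Several of our tools are borrowed:

- Running one betting algorithm [11] per element of a dictionary is the sparse coding framework of Zhang, Cutkosky and Paschalidis [19].
- The entropy potential comes from the cut-matching game [8].
- The treatment of the norm constraint adapts Cutkosky and Orabona [4].
- The merging rule is a variant of $(A,B)$-Prod [16], and dyadic lifetimes come from adaptive regret [7].

The new ingredients are the dictionary of diffusions driven by the subgradient flows, and the bound on a comparator's coefficients in that dictionary.

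## 3 Overview of the method and application to bipartite matching

Throughout, $n\ge2$, $C\ge1$, logarithms are natural, and $r^\pm=\max\{\pm r,0\}$ for real $r$. Subscripts $i,j,k$ denote coordinates and $t,\tau$ denote rounds. Every vector has a dummy coordinate with index $0$ and value $0$.

**Bipartite matching:** An instance is a bipartite graph with $n$ vertices, sides $V_1,V_2$, $m$ edges, integer costs $c$, and at least one perfect matching. The edges may change between instances. We negate the duals on $V_2$, which preserves $\ell_1$ distances. The dual program then maximizes $\sum_{i\in V_1}x_i-\sum_{j\in V_2}x_j$ subject to $x_i-x_j\le c_{ij}$ on every edge.

By complementary slackness, the optimal set $X^*(c)$ consists of the feasible vectors that are tight on any one optimal matching. It is therefore known once the instance is solved.

**Step 1 - Upper bound:** We work with the following losses.

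**Definition 3.1.** A loss is *admissible* if it has the form $U(x)=\min_{p\in X}N(x-p)$, where

- $X\ne\emptyset$ is defined by constraints $x_i-x_j\le d_{ij}$ with $i,j\in\{0,\dots,n\}$, and
- $N\le\|\cdot\|_1$ is a norm that does not increase when a coordinate is set to zero.

Admissible losses are convex, nonnegative and $1$-Lipschitz in $\ell_1$. They include the $\ell_1$ distance to $X^*(c)$. They also include the loss of [9], for which $X$ is a single point.

The loss of [9] splits into $n$ scalar problems, but the distance to a set does not, and following the nearest solution can fail badly. Take five coordinates $(a,b,b',d,d')$ and start at the origin. Let the first set be $\{b=b'=1\}$, and then alternate $\{a=b=b'\}$ with $\{a=d=d'\}$. Moving to the nearest point costs at least $1$ per round, whereas the origin has total error $2$.

A *flow* $y$ gives a weight $y_{ij}\ge0$ to each ordered pair of distinct indices in $\{0,\dots,n\}$. Its *degree* is $\max_{i\ge1}\sum_j(y_{ij}+y_{ji})$. With $e_0=0$, define
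$$g_y=\sum_{i,j} y_{ij}(e_i-e_j),\qquad A_y=\sum_{i,j} y_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad |v|_y=\sum_{i,j} y_{ij}|v_i-v_j|.$$
If the degree is at most $d$, then
$$|\langle g_y,v\rangle|\le|v|_y\le d\|v\|_1\qquad\text{and}\qquad\|A_yv\|_1\le2|v|_y.\tag{1}$$

**Claim 3.2.** For every admissible $U$ and every $x$, there is a flow $y$ with degree at most $1$ and at most $n$ arcs such that, for all $u$,
$$U(x)-U(u)\le\langle g_y,x-u\rangle\quad\text{and}\quad|x-u|_y\le\langle g_y,x-u\rangle+2\min\{U(u),\|x-u\|_1\}.$$

*Proof.* Let $p\in X$ be nearest to $x$. The KKT conditions give a flow $y$, supported on constraints tight at $p$, such that $g=g_y$ is a subgradient of $N$ at $x-p$. Thus $\langle g,v\rangle\le N(v)$ for all $v$, with equality at $v=x-p$. In particular $|g_i|\le1$. Every arc $(i,j)$ of $y$ satisfies
$$q_i-q_j\le p_i-p_j\quad\text{for all }q\in X.\tag{2}$$

Decompose $y$ into cycles and paths, with each path running from a node of positive net outflow to a node of negative net outflow. Delete the cycles and replace each path by one arc. This preserves $g$ and (2). Each node is now only a tail or only a head, so the weight at node $i\ge1$ is $|g_i|\le1$. The support is bipartite, and shifting weight alternately around its undirected cycles reduces it to a forest with at most $n$ arcs.

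Let $q\in X$ be nearest to $u$ and put $w=u-q$. By (2),
$$U(u)\ge\langle g,u-q\rangle\ge\langle g,u-p\rangle=U(x)+\langle g,u-x\rangle,$$
which is the first inequality.

For the second, note that $|x-u|_y=\langle g,x-u\rangle+2S$, where
$$S=\sum_{i,j} y_{ij}\big((u_i-u_j)-(x_i-x_j)\big)^+.$$
By (1), $S\le\|x-u\|_1$. Also $g_i(x_i-p_i)\ge0$ for each $i$, since otherwise zeroing coordinate $i$ of $x-p$ would increase its norm. Hence $x_i-x_j\ge p_i-p_j\ge q_i-q_j$ on every arc. Let $w'$ be $w$ with the coordinates where $g_iw_i<0$ set to zero. Then
$$S\le\sum_{i,j} y_{ij}(w_i^++w_j^-)=\sum_i(g_iw_i)^+=\langle g,w'\rangle\le N(w')\le N(w)=U(u).\qquad\square$$

For the norms used in this paper, the flow is found by linear programming. For $\ell_1$ the program is a minimum-cost flow problem: maximize $\langle g_y,x\rangle-\sum d_{ij}y_{ij}$ subject to $\|g_y\|_\infty\le1$. Below, "poly-time" means polynomially many arithmetic operations and uses of Claim 3.2.

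**Step 2 - Online learning:** The next lemma says that a point mass diffusing along the flows cannot keep varying across their arcs. Its bound does not depend on the number of rounds (proof in A.1). Put $\kappa=\log(n+1)$.

**Lemma 3.3.** Let $y_1,y_2,\dots$ be any flows of degree at most $2$, and let $0<s\le1/4$. Each matrix $I-sA_{y_t}$ has nonnegative entries and is an $\ell_1$ contraction. If $z_1=e_k$ and $z_{t+1}=(I-sA_{y_t})z_t$, then
$$\sum_t|z_t|_{y_t}^2\le 8\kappa/s.$$

We call such a sequence a *kernel*. The learner starts $n$ kernels in each round and bets on all of them. Let $\beta=(CnT)^{-c_0}$ for a large absolute constant $c_0$, and let $\ell=\log(3CnT/\beta)$.

> **Algorithm 1.** The parameters are a radius $0<R\le Cn$ and a trade-off $\gamma\in(0,1/2]$. Set $\eta=\gamma/(32\kappa)$, $s=\gamma^2/(128\kappa\ell)$ and $a_1=0$. In round $t=1,\dots,T$:
>
> 1. For each $k\in[n]$, start a kernel with vector $z=e_k$ and stakes $W_+=W_-=\beta$.
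> 2. Form $\tilde x_t=a_t+\sum_{\text{kernels}}(W_+-W_-)z$ and play $x_t=\tilde x_t/\max\{1,\|\tilde x_t\|_1/(3R)\}$.
> 3. Observe $U_t$ and let $y'_t$ be the flow of Claim 3.2 at $x_t$.
> 4. If $x_t=\tilde x_t$, let $y''_t=0$. Otherwise give $y''_t$ a unit arc $(i,0)$ for each positive coordinate $i$ of $x_t$, and a unit arc $(0,i)$ for each negative one. Put $y_t=y'_t+y''_t$, $g_t=g_{y_t}$ and $A_t=A_{y_t}$.
> 5. For each kernel, set $W_\pm\gets W_\pm(1\mp\eta\langle g_t,z\rangle)$ and then $z\gets(I-sA_t)z$. Set $a_{t+1}=a_t-sA_t(a_t-x_t)$.

For a comparator sequence $u_1,\dots,u_T$, write $P=\|u_1\|_1+\sum_{t\ge2}\|u_t-u_{t-1}\|_1$.

**Lemma 3.4.** Suppose $\|u_t\|_1\le R$ for all $t$, and let $L_R=\sum_t\min\{U_t(u_t),4R\}$. On any admissible losses, Algorithm 1 satisfies
$$\sum_t\big(U_t(x_t)-U_t(u_t)\big)\le4\gamma L_R+\frac{128\kappa}{\gamma}(\ell P+nT\beta).$$

*Proof.* We bound the regret of one kernel, express the comparator through the kernels, and then return to the losses.

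*One kernel.* Let $h_t=\langle g_t,z_t\rangle$, and let $w_t$ be the value of $W_+-W_-$ used in round $t$. By (1) and Lemma 3.3, $|h_t|\le2$ and $\sum h_t^2\le V:=8\kappa/s$. The final stakes are positive and satisfy
$$\eta\sum_t h_tw_t=2\beta-W_+-W_-,\qquad\log\frac{W_+}{\beta}\ge-\eta\sum_t h_t-\eta^2V.$$
The inequality uses $\log(1+q)\ge q-q^2$ for $|q|\le1/2$. For $0<\alpha\le3CnT$ we have $\alpha\log(W_+/\beta)\le W_++\alpha\log(\alpha/\beta)\le W_++\alpha\ell$. Combining these facts, and using $W_-$ for negative $\alpha$, gives
$$\sum_th_t(w_t-\alpha)\le\frac{2\beta}{\eta}+\Lambda|\alpha|\quad\text{for }|\alpha|\le3CnT,\qquad\text{where }\Lambda=\eta V+\frac\ell\eta=\frac{64\kappa\ell}\gamma.\tag{3}$$
Note that $2s\Lambda=\gamma$.

*The comparator.* Define $\sigma_1=u_1$ and $\sigma_{t+1}=u_{t+1}-u_t+sA_t(u_t-x_t)$. The update of $a_t$ gives
$$u_{t+1}-a_{t+1}=(I-sA_t)(u_t-a_t)+\sigma_{t+1}.$$
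Let $Q_{\tau,t}=(I-sA_{t-1})\cdots(I-sA_\tau)$, with $Q_{t,t}=I$. Its columns are the round-$t$ vectors of the kernels started in round $\tau$. Unrolling the recursion and using (1),
$$u_t=a_t+\sum_{\tau\le t}Q_{\tau,t}\sigma_\tau,\qquad\sum_\tau\|\sigma_\tau\|_1\le P+2s\sum_t|x_t-u_t|_{y_t}.\tag{4}$$
Since $\|x_t-u_t\|_1\le4R$, we also have $\|\sigma_\tau\|_1\le2R+16sR\le3R$. Apply (3) to each of the $nT$ kernels, with $\alpha$ the corresponding coordinate of $\sigma_\tau$, and sum:
$$\sum_t\Big(\langle g_t,\tilde x_t-u_t\rangle-\gamma|x_t-u_t|_{y_t}\Big)\le\Lambda P+\frac{2nT\beta}\eta.\tag{5}$$

*The losses.* Write $g_t=g'_t+g''_t$ according to $y_t=y_t'+y_t''$. Suppose $x_t\ne\tilde x_t$. Then $g''_t=\operatorname{sign}(x_t)$ and $\|g'_t\|_\infty\le1$, so $\langle g_t,\tilde x_t-x_t\rangle\ge0$. Moreover $\|x_t\|_1=3R$, so
$$\langle g''_t,x_t-u_t\rangle\ge2R\ge\gamma|x_t-u_t|_{y''_t}.$$
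Thus, whether or not $x_t=\tilde x_t$, the $t$-th term of (5) is at least $\langle g'_t,x_t-u_t\rangle-\gamma|x_t-u_t|_{y'_t}$. By Claim 3.2 this is at least
$$(1-\gamma)\big(U_t(x_t)-U_t(u_t)\big)-2\gamma\min\{U_t(u_t),4R\}.$$
Sum over $t$ and use $1-\gamma\ge1/2$. $\square$

To remove the parameters we merge copies of Algorithm 1. The next lemma does so at almost no cost relative to the copies already merged (proof in A.2).

**Lemma 3.5.** Let two learners play $x^A_t$ and $x^B_t$ in the $\ell_1$ ball of radius $3R$. Let $r_t=U_t(x^A_t)-U_t(x^B_t)$ and $\gamma\in(0,1/2]$. One can choose convex combinations $x_t$ of their plays online so that
$$\sum_t\big(U_t(x_t)-U_t(x^A_t)\big)\le\frac{6R\beta}\gamma,\qquad\sum_t\big(U_t(x_t)-U_t(x^B_t)\big)\le\frac{24R\ell}\gamma+8\gamma\sum_tr_t^-.$$

We can now state the main result. Its first item is the algorithm of [5, 2] with a randomized rounding step, and shows that our loss controls the running time. The other two items are new.

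**Theorem 3.6.** Fix $n\ge2$, $C\ge1$ and $T\ge1$, and let $\lambda=\log n\cdot\log(CnT)$. For a matching instance, let $U(x)$ be the $\ell_1$ distance from $x$ to $X^*(c)$.

1. Given any $x\in\mathbb R^n$, MWPM can be solved in expected time
$$O\big(m\sqrt n+(m+n\log n)\min\{U(x),n\}\big).$$
2. Let $\mathcal D$ be a distribution over instances with $\mu=\min_{\|u\|_\infty\le C}\mathbb E_{\mathcal D}U(u)<\infty$, and let $\delta\in(0,1/2]$. A poly-time algorithm takes $T$ samples and returns $\hat x$ such that, with probability at least $1-\delta$,
$$\mathbb E_{\mathcal D}U(\hat x)\le\mu+O\big(\sqrt{\mu\xi}+\xi\big),\qquad\xi=\frac{Cn(\lambda+\log\frac1\delta)}T.$$
Hence $\tilde O\big(\frac{Cn(\mu+\varepsilon)}{\varepsilon^2}\log\frac1\delta\big)$ samples suffice for error $\mu+\varepsilon$.
3. A deterministic poly-time learner guarantees, on every sequence of instances and simultaneously for all $u_1,\dots,u_T\in[-C,C]^n$,
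$$\sum_{t=1}^T\big(U_t(x_t)-U_t(u_t)\big)\le1+O\big(\sqrt{\lambda PL}+\lambda P\big).$$
Here $L=\sum_t\min\{U_t(u_t),\rho\}$ and $\rho=\max_t\|u_t\|_1$.

Items 2 and 3 hold for arbitrary admissible losses.

*Proof.* The first item is proved in A.3.

For the third, run a copy of Algorithm 1 for every pair $R\in\{Cn,Cn/2,\dots\}$ and $\gamma\in\{1/2,1/4,\dots\}$ with $R,\gamma\ge1/(2T)$. There are $O(\log^2(CnT))$ copies. Begin with the learner that always plays $0$, and merge the copies into it in order of nondecreasing $R$. Each merge applies Lemma 3.5 with the new copy as $B$, using that copy's parameters. The ordering ensures the lemma's norm condition.

By the first inequality of Lemma 3.5, each merge adds at most $12CnT\beta$ to the total loss of the learner built so far. For large $c_0$, these additions and the term proportional to $\beta$ below total at most $1/2$.

If $\rho<1/(2T)$, playing $0$ has regret at most $1/2$ and we are done. Otherwise choose $R\in[\rho,2\rho)$ from the grid. Then $R\le2P$ and $L_R\le8L$. Since $L\le PT$, the value $\gamma^*=\min\{1/2,\sqrt{\kappa\ell P/L}\}$ is at least $1/(2T)$, so the grid contains some $\gamma\in[\gamma^*,2\gamma^*)$.

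Let $E$ be the bound of Lemma 3.4 for this copy, and consider its merge. By nonnegativity and the Lipschitz property, both merged learners have loss at least $U_t(u_t)-\min\{U_t(u_t),4R\}$ in round $t$. Therefore
$$r_t^-\le U_t(x^B_t)-U_t(u_t)+\min\{U_t(u_t),4R\},$$
and so $\sum_tr_t^-\le E+L_R$. The regret just after this merge is thus at most
$$E+\frac{24R\ell}\gamma+8\gamma(E+L_R)=O\Big(\gamma L+\frac{\kappa\ell P}\gamma+\kappa nT^2\beta\Big).$$
The choice of $\gamma$ and $\kappa\ell=O(\lambda)$ prove the third item.

For the second item, run this learner on the samples and return the average of its plays. The conversion is analyzed in A.4. $\square$

For a fixed comparator, $P\le Cn$ and $L\le CnT$, so item 3 is never more than a polylogarithmic factor above $Cn\sqrt T$. Even that factor can be avoided. Start the merging from OGD instead of $0$, and use only the radius $R=Cn$. The same proof gives item 3 with $P+Cn$ and $Cn$ in place of $P$ and $\rho$. By Lemma 3.5, this learner also has regret at most $Cn\sqrt{2T}+1$ against every fixed comparator.

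## 4 Speeding up the learner and changing the error measure

**Faster updates:** Algorithm 1 stores $nt$ kernels in round $t$. Most of them can be discarded.

**Corollary 4.1.** Items 2 and 3 of Theorem 3.6 hold, with $\lambda\log^2(2T)$ in place of $\lambda$, for a learner that uses $\tilde O(n^2)$ memory. In each round it performs $\tilde O(n^2)$ arithmetic operations and $O(\log^2(CnT))$ uses of Claim 3.2.

*Proof.* Let $H=\lfloor\log_2T\rfloor+1$. Let $f(\tau)$ be $\tau$ plus the largest power of two dividing $\tau$. Keep the kernels started in round $\tau$ only during rounds $\tau\le t<f(\tau)$. At most one starting round is alive for each power of two, so at most $nH$ kernels are alive. Each is updated in $O(n)$ operations, because $y_t$ has at most $2n$ arcs.

In the analysis, pass the contribution of expiring kernels to new ones by defining
$$\alpha_\tau=\sigma_\tau+\sum_{\tau':f(\tau')=\tau}Q_{\tau',\tau}\alpha_{\tau'}.$$
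Induction on $t$ turns (4) into $u_t=a_t+\sum_{\tau\le t<f(\tau)}Q_{\tau,t}\alpha_\tau$. Each $Q_{\tau',\tau}$ is an $\ell_1$ contraction, and each chain $\tau,f(\tau),f(f(\tau)),\dots$ has at most $H$ terms in $[T]$. Hence $\|\alpha_\tau\|_1\le3RT$ and $\sum_\tau\|\alpha_\tau\|_1\le H\sum_\tau\|\sigma_\tau\|_1$.

Define $\eta$ and $s$ using $\gamma/H$ in place of $\gamma$. Then (3) holds with $\Lambda=64\kappa\ell H/\gamma$, and $2s\Lambda H=\gamma$. So (5) holds with $H\Lambda P$ in place of $\Lambda P$. The rest of the proof is unchanged, with $\kappa H^2$ in place of $\kappa$. $\square$

**$b$-matching:** Optimal duals of bipartite perfect $b$-matching are again described by difference constraints. For demands $b_i\in[1,B]$, which may change between instances, take $N(v)=\sum_ib_i|v_i|/B$. Measuring errors in the norm $\sum_ib_i|v_i|$, we obtain regret $\tilde O(\sqrt{BPL}+BP+B)$. The bound in [9, Appendix B] is $CBn\sqrt{2T}$ against a fixed prediction.

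**$\mathrm L^\natural$-convex minimization:** The convex hull of the minimizers of an $\mathrm L^\natural$-convex function has the form required by Definition 3.1 [10]. The norm $\|v\|_\infty^\pm=\max_iv_i^++\max_iv_i^-$ also qualifies. For the resulting loss, steepest descent started from a projected and rounded prediction $x$ takes $O(1+U(x))$ iterations [14, Theorem 1].

Our learner therefore needs $O(T+\sum_tU_t(u_t)+\lambda P)$ iterations in total, for every comparator sequence. In this norm the analysis of [15] already gives $\tilde O(\sqrt{CnL}+Cn)$ against fixed predictions, so the gain here is the moving benchmark.

## 5 Showing that the rates are tight

**Theorem 5.1.** Let $4$ divide $n$, let $C$ be an even integer, and put $D=Cn/2$. The following hold for all learners, including randomized ones. Items 1 and 2 use one fixed graph, costs in $[0,C]$, and the $\ell_1$ distance to $X^*(c)$.

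1. Let $\mu\ge0$ and $\varepsilon>0$ satisfy $\mu+3\varepsilon\le D/2$. Achieving error $\mu+\varepsilon$ with probability $1-\delta$ on all distributions with optimal error $\mu$ requires at least $\frac{Cn(\mu+3\varepsilon)}{72\varepsilon^2}\log\frac1{4\delta}$ samples.
2. Let $P_0=JD$ and $L_0=P_0(k-1)/2$, for an integer $J\ge1$ and odd $k\ge1$. Over $Jk$ rounds, an adversary can force expected regret $(\sqrt{P_0L_0}+P_0)/4$ against comparators with $P\le P_0$ and $L\le L_0$.
3. Suppose $n$ is a power of two and losses may be $\ell_1$ distances to arbitrary hyperplanes. Over $n$ rounds, an adversary can force expected regret $n^{3/2}$ against a fixed comparator with $L=0$ and $P\le n$.

*Proof.* Take $n/4$ disjoint copies of $K_{2,2}$, each with sides $\{1,2\}$ and $\{3,4\}$. In every copy set $c_{13}=c_{24}=C/2$. Define instances $c_+$, $c_-$ and $c_\circ$ by setting $(c_{14},c_{23})$ to $(C,0)$, $(0,C)$ and $(C,C)$, respectively. Call their losses $U_+$, $U_-$ and $U_\circ$. On every copy let
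$$u_+=(C,\,C/2,\,C/2,\,0),\qquad u_-=(0,\,C/2,\,-C/2,\,0).$$

Under $c_\pm$ both perfect matchings of a copy are optimal, so all four edges are tight. The optimal duals are therefore $u_\pm$ plus a constant on each copy. These two optimal sets are at $\ell_1$ distance $D=\|u_+-u_-\|_1$. Thus
$$U_+(x)+U_-(x)\ge D\ \text{ for all }x,\qquad U_\pm(u_\pm)=U_\circ(u_\pm)=0,\qquad U_\mp(u_\pm)=D.$$

For the first item, put $b=\mu/D$ and $a=b+3\varepsilon/D$. Let $\mathcal D_\pm$ draw $c_\pm$ with probability $a$, $c_\mp$ with probability $b$, and $c_\circ$ otherwise. The expected error of $x$ is at least $\mu+3\varepsilon U_\pm(x)/D$, and $u_\pm$ attains $\mu$. No $x$ is $\varepsilon$-optimal for both distributions, so the learner distinguishes them with error probability at most $\delta$.

Their Bhattacharyya coefficient is $1-h$, where $h=(\sqrt a-\sqrt b)^2\le(a-b)^2/a\le1/2$. With $T$ samples, Le Cam's inequality gives $2\delta\ge\frac12(1-h)^{2T}\ge\frac12e^{-4hT}$. Rearranging proves the item.

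For the second item, draw $c_+$ or $c_-$ uniformly and independently in each round. The learner's expected loss is at least $D/2$ per round. In each block of $k$ rounds, let the comparator play $u_\pm$ according to the majority sign. Then $P\le P_0$ and $L\le L_0$. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. The expected regret is therefore at least $JD\sqrt{k/8}\ge(\sqrt{P_0L_0}+P_0)/4$.

The third item uses the Hadamard construction from convex body chasing [1]. Take orthogonal vectors $h_1,\dots,h_n\in\{\pm1\}^n$ and independent random signs $\zeta_t$. The distance to the hyperplane $\langle h_t,x\rangle=\zeta_t\sqrt n$ is $|\langle h_t,x\rangle-\zeta_t\sqrt n|$, whose expectation is at least $\sqrt n$. The point $u=n^{-1/2}\sum_t\zeta_th_t$ lies on every hyperplane, and $\|u\|_1\le\sqrt n\|u\|_2=n$. $\square$

Taking $J=1$ shows that the rate $Cn\sqrt T$ of [9] is optimal in the worst case. A better rate must therefore depend on a quantity such as $L$.

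## 6 Conclusion and future work

We have determined, up to logarithmic factors, the regret and sample complexity of learning matching duals in terms of the benchmark's error and movement. The main limitation is computational. Even the faster learner spends $\tilde O(n^2)$ operations and polylogarithmically many flow computations per round. This work can be done between instances, but it is much more than a gradient step, and the running time in Theorem 3.6 does not include it. It would be useful to have updates that take near-linear time on sparse graphs. Other open directions are to find the exact logarithmic factors and to extend the bounds to predictions computed from instance features.

## A Proofs of main results

### A.1 Proof of Lemma 3.3

Fix a flow $y$ of degree at most $2$, and let $z'=(I-sA_y)z$. Write $w_{ij}=y_{ij}+y_{ji}$ and $\bar z_{ij}=(z_i+z_j)/2$. For $i\ge1$,
$$z'_i=z_i+2s\sum_{j\ge0}w_{ij}(\bar z_{ij}-z_i).$$
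This is a convex combination, because $2s\sum_jw_{ij}\le1$. So $I-sA_y$ has nonnegative entries and row sums at most $1$. Being symmetric, it is an $\ell_1$ contraction. In particular, every kernel vector satisfies $z\ge0$ and $\|z\|_1\le1$.

Define $\psi(r)=(r+1/n)\log(1+nr)-r$ and $\Psi(z)=\sum_i\psi(z_i)$. On $[0,\infty)$ we have $\psi\ge\psi(0)=0$ and $\psi''(r)=1/(r+1/n)$. Jensen's inequality gives
$$\Psi(z)-\Psi(z')\ge2s\sum_{i\ge1}\sum_{j\ge0}w_{ij}\big(\psi(z_i)-\psi(\bar z_{ij})\big).$$
The corresponding terms for $i=0$ are nonpositive, so we may add them. Grouping by arcs,
$$\Psi(z)-\Psi(z')\ge2s\sum_{i,j}y_{ij}\big(\psi(z_i)+\psi(z_j)-2\psi(\bar z_{ij})\big)\ge\frac s2\sum_{i,j}y_{ij}\frac{(z_i-z_j)^2}{z_i+z_j+1/n}.$$

The degree bound gives $\sum_{i,j}y_{ij}(z_i+z_j+1/n)\le2\|z\|_1+2\le4$. By Cauchy–Schwarz, $\Psi(z)-\Psi(z')\ge\frac s8|z|_y^2$. Sum over rounds, using $\Psi\ge0$ and $\Psi(e_k)=(1+1/n)\kappa-1\le\kappa$. $\square$

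### A.2 Proof of Lemma 3.5

Let $v_t=\gamma r_t/(6R)$, so that $|v_t|\le\gamma$. Set $\pi_1=\beta$ and $\pi_{t+1}=\min\{1,\pi_t(1+v_t)\}$, and play $x_t=(1-\pi_t)x^A_t+\pi_tx^B_t$. By convexity,
$$U_t(x_t)\le U_t(x^A_t)-\pi_tr_t=U_t(x^B_t)+(1-\pi_t)r_t.$$
Since $\pi_tv_t\ge\pi_{t+1}-\pi_t$, we have $\sum_t\pi_tv_t\ge-\beta$. This is the first inequality.

For the second, put $q_t=\pi_{t+1}/\pi_t-1$. Then $|q_t|\le\gamma$, $q_t^-=v_t^-$, and
$$\sum_t(q_t-q_t^2)\le\log(\pi_{T+1}/\pi_1)\le\ell.$$
As $q-q^2\ge|q|/2-2q^-$ for $|q|\le1/2$, it follows that
$$\sum_t|q_t|\le2\ell+4\sum_tv_t^-\qquad\text{and}\qquad\sum_tq_t\le\ell+\gamma\sum_t|q_t|.$$

If $q_t\ne v_t$, then $\pi_{t+1}=1$, so $1-\pi_t=\pi_tq_t\le q_t$ and $0\le v_t-q_t\le\gamma$. Hence $(1-\pi_t)v_t\le(1-\pi_t)q_t+\gamma|q_t|$ in every round. Also $\sum_t\pi_tq_t=\pi_{T+1}-\pi_1\ge-1\ge-\ell$. Together these give
$$\sum_t(1-\pi_t)v_t\le2\ell+2\gamma\sum_t|q_t|\le4\ell+8\gamma\sum_tv_t^-.$$
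Multiply by $6R/\gamma$. $\square$

### A.3 Running time

Let $p\in X^*(c)$ be nearest to $x$. Draw one $\theta$ uniformly from $[0,1)$, and set $\bar x=\lfloor x+\theta\mathbf 1\rfloor$ and $\bar p=\lfloor p+\theta\mathbf 1\rfloor$. This rounding preserves integer difference constraints, so $\bar p\in X^*(c)$. The distance $F=\|\bar x-\bar p\|_1$ has expectation $U(x)$.

Scan the edges once. Whenever $v=\bar x_i-\bar x_j-c_{ij}>0$, lower $\bar x_i$ by $v$ and raise $\bar x_j$ by $v$. No step creates a violation, so the result is feasible. Since $\bar p$ is feasible, each step reduces
$$\sum_{i\in V_1}(\bar x_i-\bar p_i)^++\sum_{j\in V_2}(\bar p_j-\bar x_j)^+$$
by at least $v\ge1$. There are thus at most $F$ steps, and the result differs from $\bar p$ in at most $3F$ coordinates.

All but at most $3F$ edges of an optimal matching are now tight. The Hopcroft–Karp algorithm finds a maximum matching of tight edges in $O(m\sqrt n)$ time. At most $\min\{3F,n\}$ Hungarian augmentations remain, and each takes $O(m+n\log n)$ time. Taking expectations proves the bound. $\square$

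### A.4 Online-to-batch conversion

Let $u$ attain $\mu$, and put $R=Cn$ and $Z_t=U_t(x_t)-U_t(u)$. The learner plays in the $\ell_1$ ball of radius $3R$, so $|Z_t|\le4R$.

For the fixed comparator $u$, the quantity $L$ is a sum of independent variables in $[0,R]$ with means at most $\mu$. A Chernoff bound gives $L\le2\mu T+R\log\frac2\delta$ with probability at least $1-\delta/2$. On this event, item 3 of Theorem 3.6 gives $\sum_tZ_t\le O\big(T(\sqrt{\mu\xi}+\xi)\big)$.

Let $\Delta_t=\mathbb E_{\mathcal D}U(x_t)-\mu$ be the mean of $Z_t$ given the past. Since $Z_t^2\le4R(U_t(x_t)+U_t(u))$, its conditional second moment is at most $4R(\Delta_t+2\mu)$. Fix $\theta=\min\{1/2,\sqrt{\xi/\mu}\}$. Because $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\frac\theta{4R}\sum_{\tau\le t}\big(\Delta_\tau-Z_\tau-\theta(\Delta_\tau+2\mu)\big)\Big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
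$$(1-\theta)\sum_t\Delta_t\le\sum_tZ_t+2\theta\mu T+\frac{4R}\theta\log\frac2\delta.$$

When both events hold, $\frac1T\sum_t\Delta_t\le O(\sqrt{\mu\xi}+\xi)$. By convexity, the same bound holds for $\mathbb E_{\mathcal D}U(\hat x)-\mu$, where $\hat x=\frac1T\sum_tx_t$. $\square$
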